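# A counting proof of the tree density for the sampled ancestor skyline model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian analyses of fossils and of serially sampled pathogens rely on the probability density of a tree in which one sample may be an ancestor of another. Gavryushkina *et al.* (2014) obtained this density for the birth-death skyline model from a master equation along the edges of an oriented tree.

We give a short, self-contained proof of their theorem in full, including rate shifts, mass sampling at every shift time and arbitrary removal probabilities. One elementary counting identity supplies the factor of every edge and every node. The proof needs no edge equation, oriented trees or change of measure. Their re-parameterisation theorem then follows by a rescaling.

## Author Summary

A tree reconstructed from samples hides most of the births and deaths in the population that produced it. The usual way to find its likelihood is to follow these hidden events along each branch with a differential equation. Here we look only at the individuals alive at the end of a branch. One of them must be the ancestor of all the samples below it, and the others must leave no samples. Counting the choices amounts to differentiating a generating function, and the same count works at every type of node.

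## Introduction

The sampled ancestor skyline model of Gavryushkina *et al.* [1] is a birth-death process with piecewise constant rates, in which a sampled individual may continue to reproduce. Their main theorem (Theorem 1 in the Supporting Information of [1]) gives the density of the reconstructed tree in terms of two functions, $p$ and $q$.

The standard proof [1–3] uses two differential equations. A Riccati equation gives the probability $p$ of leaving no samples. A second, master equation, with $p$ in its coefficients, is integrated along each edge to give $q$. In [1] both solutions are quoted from [3] and joined by six boundary conditions on an oriented tree, which is then converted to a labelled tree. MacPherson *et al.* [4] extend this scheme to general time-dependent rates.

Other derivations use more machinery. King *et al.* [5] reach the same two equations through a general theory of genealogy processes. Lambert *et al.* [6] use contour processes and scale functions, for models in which sampling removes the individual.

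The closest work is that of Harris, Kagan and Pardo [7], who treat Galton–Watson trees with constant rates and mass sampling at the final time only. They derive the tree density by a change of measure with two types of spines. To evaluate it in the birth-death case, they observe that $q$ is a derivative of $p$ and use a form of equation (6) below [7, Section 1.3]. For samples taken at a single time, products of derivatives of generating functions appear earlier in the work of Le [8] and Johnston [9]. The chain rule step is in [9, Section 3.7].

Here we show that this derivative identity, together with the classical thinning formula for generating functions, is enough to prove the whole skyline theorem. The ingredients are known. Our contribution is the direct argument, which dispenses with both the master equation and the spines.

## Methods

### The sampled ancestor skyline model

Time is measured backwards from the present, but "before" and "after" have their chronological meaning. Fix $t_0>t_1>\dots>t_l=0$ and start with one individual at $t_0$.

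During $(t_i,t_{i-1})$, each individual independently splits in two at rate $\lambda_i$, dies at rate $\mu_i$ and is sampled at rate $\psi_i$. Such a sample removes the individual with probability $r_i$. At time $t_i$, for $1\le i\le l$, each living individual is independently sampled with probability $\rho_i$. As in [1], this removes it with probability $r_{i+1}$. The population is dominated by a pure birth process, so its size has finite mean and there are finitely many events.

The *reconstructed tree* $g$ consists of the samples and their ancestral lineages, including the lineage from the origin to the root. It is not oriented, and its $N$ samples are labelled in a uniformly random order. We use the following notation.

| Notation | Description |
|---|---|
| $y_1,\dots,y_m$ | times of $\psi$-sampled tips |
| $z_1,\dots,z_k$ | times of $\psi$-samples with sampled descendants |
| $M_i$, $K_i$ | numbers of samples at $t_i$ without and with sampled descendants |
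| $M$, $K$, $N$ | $\sum_i M_i$, $\ \sum_i K_i$, $\ m+k+M+K$ |
| $x_1,\dots,x_{m+M-1}$ | bifurcation times |
| $n_i$ | number of lineages of $g$ that pass $t_i$ unsampled |

Densities are taken with respect to Lebesgue measure on the times $\bar x,\bar y,\bar z$ and counting measure on the remaining, discrete, data.

Set $p_{l+1}(t_l)=1$. For $i=l,\dots,1$ and $t_i\le t\le t_{i-1}$, define

$$A_i=\sqrt{(\lambda_i-\mu_i-\psi_i)^2+4\lambda_i\psi_i},\qquad B_i=\frac{\bigl(1-2(1-\rho_i)p_{i+1}(t_i)\bigr)\lambda_i+\mu_i+\psi_i}{A_i},$$

$$p_i(t)=\frac1{2\lambda_i}\left(\lambda_i+\mu_i+\psi_i-A_i\,\frac{e^{A_i(t-t_i)}(1+B_i)-(1-B_i)}{e^{A_i(t-t_i)}(1+B_i)+(1-B_i)}\right),$$

$$q_i(t)=\frac{4e^{A_i(t-t_i)}}{\bigl(e^{A_i(t-t_i)}(1+B_i)+(1-B_i)\bigr)^2}.$$

These expressions presuppose $\lambda_i,A_i>0$ and are otherwise read as limits. The density found in [1] is

$$
\begin{aligned}
f[g]={}&\frac{q_1(t_0)}{N!}\prod_{a=1}^{m+M-1}2\lambda\, q(x_a)\ \prod_{a=1}^{m}\frac{\psi\,\bigl(r+(1-r)p(y_a)\bigr)}{q(y_a)}\ \prod_{a=1}^{k}\psi\,(1-r)\\
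&\times\prod_{i=1}^{l}\bigl((1-\rho_i)q_{i+1}(t_i)\bigr)^{n_i}\,\rho_i^{M_i+K_i}\,\bigl((1-r_{i+1})q_{i+1}(t_i)\bigr)^{K_i}\bigl(r_{i+1}+(1-r_{i+1})p_{i+1}(t_i)\bigr)^{M_i}.
\end{aligned}\tag{1}
$$

In the first line, $\lambda,\psi,r,p,q$ carry the index of the interval containing $x_a$, $y_a$ or $z_a$, respectively. The values of $r_{l+1}$ and $q_{l+1}$ are immaterial, because $n_l=K_l=0$ and $p_{l+1}(t_l)=1$.

## Results

We prove (1) in the Supporting Information without using any result from [1–9]. The proof rests on one rule. Suppose that a step of the process leaves a random number of individuals, with generating function $H$, and that exactly $j$ of them have to appear in the tree. Then the step contributes $H^{(j)}(p)$. Tips have $j=0$, edges and sampled ancestors have $j=1$, and bifurcations have $j=2$.

The table shows what this rule replaces.

| | Master equation proof [1,3] | Spine proof [7] | This proof |
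|---|---|---|---|
| Formula for $p$ | Riccati equation | Riccati equation | Riccati equation |
| Formula for $q$ | solve a second equation | differentiate $p$ | differentiate $p$ |
| Product over the tree | edge equation, boundary conditions, removal of orientations | two-type spines, change of measure | one counting identity |
| Number of intervals | any | one | any |

We also recover Theorem 2 of [1]. When mass sampling occurs only at the present, the density conditioned on a non-empty sample depends on just $4l$ combinations of the $4l+1$ parameters.

## Discussion

The master equation is unnecessary because it is the linearisation of the Riccati equation. Once the Riccati equation has been solved for a general initial value, the edge factors require only a differentiation. Hidden births never have to be listed, since the generating function already sums over them.

The counting rule does not depend on branching being binary. For branching at rate $\beta$ with offspring generating function $G$, it assigns the factor $\beta G^{(j)}(p)\,q^{j-1}$ to a split into $j\ge2$ observed lineages, in agreement with [7].

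The proof of Theorem 2 uses a rescaling that preserves $\lambda(1-p)$, an invariant familiar from work on identifiability [10]. It traces the lost parameter to the fact that every tree has one more tip than it has bifurcations.

# Supporting Information

## 1 Sampled ancestor skyline model

**Theorem 1** (Gavryushkina *et al.* [1]). *Under the sampled ancestor skyline process with parameters $\bar\lambda,\bar\mu,\bar\psi,\bar r,\bar\rho,\bar t$, a non-empty reconstructed tree $g$ has probability density (1).*

**Proof.** Instead of choosing a labelling at random, we count every labelling once. Thus the *weight* of a set of labelled trees is the expected number of labellings that put the reconstructed tree in that set. Write $W$ for its density, so that $f[g]=W(g)/N!$. We use the same notation for a subtree, with its own labels, grown from one individual at the top of its first edge. The existence of these densities follows inductively from recursion (7) below.

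*The counting identity.* Suppose that an event $C$ leaves $\xi$ individuals, which then evolve independently, each yielding no sample with probability $p$. Let $H(u)=\mathbb E[u^\xi\mathbf 1_C]$. We require that $C$ occurs, that $j$ of the individuals produce given subtrees $\gamma_1,\dots,\gamma_j$, and that the others yield no sample.

The subtrees have disjoint label sets, so their founders can be chosen in $\xi(\xi-1)\cdots(\xi-j+1)$ distinct ways. By independence, the weight of this outcome is $W(\gamma_1)\cdots W(\gamma_j)$ times

$$\mathbb E\bigl[\xi(\xi-1)\cdots(\xi-j+1)\,p^{\xi-j}\,\mathbf 1_C\bigr]=H^{(j)}(p).\tag{2}$$

Terms with $\xi<j$ are zero, and derivatives at the ends of $[0,1]$ are one-sided.

*The functions $p_i$ and $q_i$.* Fix an interval, drop its index from the rates and from $A_i$, and put $\sigma=\lambda+\mu+\psi$. Run the process with these rates from one individual for a duration $\tau$. Let $Z_\tau$ be the resulting population size and set

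$$F_\tau(u)=\mathbb E\bigl[u^{Z_\tau}\mathbf 1_{\{\text{no sample is taken}\}}\bigr],\qquad 0\le u\le1.$$

Conditioning on the first event gives

$$\partial_\tau F=\mu-\sigma F+\lambda F^2,\qquad F_0(u)=u.\tag{3}$$

Let $b(u)=(\sigma-2\lambda u)/A$. Since $A^2=\sigma^2-4\lambda\mu$, the substitution $w=b(F)$ turns (3) into $\partial_\tau w=\frac A2(1-w^2)$. Its unique solution is

$$b(F_\tau(u))=\frac{b(u)+T}{1+b(u)T},\qquad T=\tanh\frac{A\tau}2=\frac{e^{A\tau}-1}{e^{A\tau}+1}.\tag{4}$$

The denominator is positive because $b(u)\ge b(1)\ge-1$ and $0\le T<1$. When we differentiate (4) in $u$, the constant slope of $b$ cancels, leaving

$$F_\tau'(u)=\frac{1-T^2}{(1+b(u)T)^2}.$$

At $u_i=(1-\rho_i)p_{i+1}(t_i)$ we have $b(u_i)=B_i$, so the last two displays read

$$F_{t-t_i}(u_i)=p_i(t),\qquad F'_{t-t_i}(u_i)=q_i(t)>0.\tag{5}$$

Here we proceed by downward induction on $i$, starting from $p_{l+1}(t_l)=1$. If $p_{i+1}(t_i)$ is the probability that an individual alive just after $t_i$ yields no sample, then $u_i\in[0,1]$ is that probability just before $t_i$. By (5) and the case $j=0$ of (2), $p_i(t)$ is that probability at time $t$.

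The branching property gives $F_{t-t_i}=F_{t-s}\circ F_{s-t_i}$ for $t_i\le s\le t\le t_{i-1}$. Differentiating at $u_i$, we obtain

$$F'_{t-s}\bigl(p_i(s)\bigr)=\frac{q_i(t)}{q_i(s)}.\tag{6}$$

*The tree.* Insert a node wherever a lineage of $g$ passes a time $t_i$ unsampled, so that every edge lies within one interval. Each node is now an event that replaces one individual by $\xi\in\{0,1,2\}$ individuals. Let $H(u)$ be $\mathbb E[u^\xi]$ multiplied by the rate of the event, or by its probability if it occurs at some $t_i$. These polynomials are listed in the table below.

Consider a subtree $\gamma$ whose first edge runs in interval $i$ from time $t$ to a node at time $s$. Let $\gamma_1,\dots,\gamma_j$ be the subtrees below that node, and let $p_+,q_+$ be the values of $p,q$ just after it. An individual alive at $t$ produces $\gamma$ exactly when both of the following hold.

- No sample is taken before $s$, and all but one of its descendants alive just before $s$ yield no sample. By (2), this contributes $F'_{t-s}(p_i(s))$.
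- The remaining descendant undergoes the event at $s$, and its successors produce $\gamma_1,\dots,\gamma_j$ and no other samples. By (2), this contributes $H^{(j)}(p_+)\prod_aW(\gamma_a)$.

The Markov property and (6) therefore give

$$W(\gamma)=\frac{q_i(t)}{q_i(s)}\,H^{(j)}(p_+)\prod_{a=1}^jW(\gamma_a).\tag{7}$$

For $s$ inside the interval, this is a density in $s$. Indeed, the node corresponds to a unique event of the full process, so its weight is an expected sum over events. For events of rate $\alpha$ per individual, that sum is the integral against $\alpha\,ds$ of the expected sum over individuals alive at $s$.

Now apply (7) from the origin down to the tips. The first edge leaves a factor $q_1(t_0)$, and each node receives $H^{(j)}(p_+)\,q_+^{\,j}/q_i(s)$. Inside interval $i$ we have $p_+=p_i(s)$ and $q_+=q_i(s)$. At $s=t_i$ we have $p_+=p_{i+1}(t_i)$, $q_+=q_{i+1}(t_i)$ and $q_i(t_i)=1$. The node factors are thus as follows.

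| Event | $H(u)$ | $j$ | Factor |
|---|---|---|---|
| birth at $x$ | $\lambda_iu^2$ | 2 | $2\lambda_iq_i(x)$ |
| $\psi$-sampling at $y$ or $z$ | $\psi_i(r_i+(1-r_i)u)$ | 0 | $\psi_i(r_i+(1-r_i)p_i(y))/q_i(y)$ |
| | | 1 | $\psi_i(1-r_i)$ |
| sampling at $t_i$ | $\rho_i(r_{i+1}+(1-r_{i+1})u)$ | 0 | $\rho_i(r_{i+1}+(1-r_{i+1})p_{i+1}(t_i))$ |
| | | 1 | $\rho_i(1-r_{i+1})q_{i+1}(t_i)$ |
| passing $t_i$ unsampled | $(1-\rho_i)u$ | 1 | $(1-\rho_i)q_{i+1}(t_i)$ |

Their product over all nodes, multiplied by $q_1(t_0)/N!$, is (1). $\square$

If $\lambda_i=0$ or $A_i=0$, take (5) as the definition of $p_i$ and $q_i$. These are the limits of the closed forms, because the solution of (3) depends smoothly on the rates and the initial value. Also $q_i(t)\ge e^{-\sigma(t-t_i)}>0$, since with this probability no event occurs. The rest of the proof is unchanged.

### Re-parameterisation

Conditioning on at least one sample divides (1) by $1-p_1(t_0)$. The resulting function is the one displayed in Theorem 2 of [1]. We keep $\bar t$ fixed and assume that every $\lambda_i>0$ and that $p_1(t_0)<1$, so that the quantities below are defined.

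**Theorem 2** (Gavryushkina *et al.* [1]). *If $\rho_1=\dots=\rho_{l-1}=0$, then $f[g]/(1-p_1(t_0))$ depends on the parameters only through*

$$d_i=\lambda_i-\mu_i-\psi_i,\quad\lambda_i\psi_i,\quad(1-r_i)\psi_i\quad(1\le i\le l),\qquad\frac{\lambda_i}{\lambda_{i+1}}\quad(1\le i<l),\qquad\lambda_l\rho_l.$$

**Proof.** Take two parameter sets that agree on these quantities, and mark the second with a star. There is then a single $c>0$ such that

$$\lambda_i^*=\lambda_i/c,\qquad\psi_i^*=c\,\psi_i,\qquad\rho_l^*=c\,\rho_l.$$

Let $v(t)=1-p_i(t)$ on interval $i$. This function is continuous because the intermediate $\rho_i$ vanish. By (3) and (5),

$$v'=\psi_i+d_iv-\lambda_iv^2,\qquad v(0)=\rho_l.$$

Multiplication by $c$ carries every solution of this differential equation to a solution of the starred one. Hence $v^*=cv$. Moreover $q_i^*=q_i$, since by (5) $q_i(t)$ is the derivative of $v(t)$ with respect to its initial value $v(t_i)$.

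In (1), each tip contributes either $\rho_l$ or $\bigl(\psi_i-(1-r_i)\psi_iv(y)\bigr)/q_i(y)$, so its factor is multiplied by $c$. Each bifurcation factor is divided by $c$, and all other factors are unchanged. There is one more tip than there are bifurcations, so $f^*[g]=cf[g]$. Dividing by $v^*(t_0)=cv(t_0)$ proves the theorem. $\square$
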